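# A Short Proof of the Weak Stability Bound for Transduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error bound of El-Yaniv and Pechyony for weakly stable transductive algorithms. The gap between the test and training errors is expanded in terms of exchanges of a training point and a test point, and the effect of each exchange is *clipped*. By symmetry the clipped expansion is still a martingale, and the remainder is controlled by its first moment. The argument covers the whole range of parameters of the original theorem, with slightly higher confidence and a slightly smaller slack term.

## 1 Introduction

In distribution-free *transduction* [15], a fixed sample is split at random into $m$ labeled training points and $u$ unlabeled test points. An algorithm is *weakly stable* if exchanging a random training point with a random test point is unlikely to change many of its predictions by much. The main result of El-Yaniv and Pechyony [6, Theorem 2] bounds the test error of such an algorithm by its empirical margin error plus a slack term.

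The difficulty lies in the rare exchanges that have a large effect. The proof in [6] tries to remove them from the probability space. It classifies prefixes of a permutation as admissible or not, bounds the probability of a non-admissible prefix of each length, and takes a union bound. It then builds a second martingale on the permutations that remain and estimates its differences again.

We leave the probability space alone and clip the effect of each exchange. Undoing an exchange reverses the sign of its effect, so the clipped effect still has mean zero, and Azuma's estimate applies at once. Averaging over the event that the bound fails then accounts for the clipped part and the remainder together. There are no admissible prefixes, union bounds or stopping times. The $m$ free parameters $\theta_i$ of the theorem enter only at the end, through one Cauchy–Schwarz inequality.

The proof consists of Lemma 1, Lemma 2 and the proof of Theorem 1, and uses no result of [6]. It also avoids a gap in the original argument, described in Sec. 5.

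## 2 Related Work

Exponential error bounds for uniformly stable inductive algorithms are due to Bousquet and Elisseeff [3]. Kutin and Niyogi [10, 11] allowed stability to fail with small probability, and both notions were adapted to transduction in [6]. The *uniform* transductive case was later sharpened and simplified by El-Yaniv and Pechyony [7] and by Cortes et al. [5]. We know of no later proof of the weak stability bound.

The closest general concentration result is Warnke's [16, Theorem 15]. It covers permutations, but it asks for a likely event on which all the relevant transpositions have a small effect. Weak stability controls only one random exchange, and a union bound over exchanges would multiply the exceptional probability by $mu$. Combes [4] and Lei et al. [12] relax the bounded difference condition for independent variables, by Lipschitz extension and by moment assumptions, respectively.

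Our ingredients have known sources. Expressing Doob martingale differences through transpositions is standard [13, 6]. Splitting a sum by truncation is the method of Fuk and Nagaev [8], and the symmetry of replace-one differences is exploited, for example, by Kontorovich [9]. Averaging over a tail event is the usual way to compare a quantile with the conditional and entropic values at risk [14, 1]. Our estimate of the mean gap follows [3, 5], and our estimate of the effect of one exchange is that of [6]. The contribution here is Lemma 2 and the observation that it implies the full theorem.

## 3 Problem Setup and Preliminaries

Let $n\triangleq m+u$ and $I_r^s\triangleq\{r,\dots,s\}$. Fix points $x_1,\dots,x_n$ with labels $y_1,\dots,y_n\in\{\pm1\}$. Let $\mathbf Z=(Z_1,\dots,Z_n)$ be a uniformly random permutation of $I_1^n$. Its first $m$ entries index the training set and its last $u$ entries index the test set. A function of $\mathbf Z$ is *$(m,u)$-symmetric* if it depends only on these two sets.

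A transductive algorithm $\mathcal A$ maps the labeled training set and the unlabeled test set to soft classifications $\mathcal A_{\mathbf Z}(x_k)\in[-1,1]$, $k\in I_1^n$. For $\gamma>0$, its margin loss at $x_k$ is

$$\ell_\gamma(\mathbf Z,k)\triangleq\min\{1,\,(1-y_k\mathcal A_{\mathbf Z}(x_k)/\gamma)_+\},$$

where $s_+\triangleq\max\{s,0\}$. This loss lies in $[0,1]$ and is $1/\gamma$-Lipschitz in the soft classification. Its averages over the training and test sets are denoted by $\hat R_m^\gamma(\mathcal A)$ and $R_u^\gamma(\mathcal A)$. The 0/1 test error $R_u(\mathcal A)$ is at most $R_u^\gamma(\mathcal A)$.

Let $\mathbf Z^{ij}$ be $\mathbf Z$ with the entries in positions $i$ and $j$ exchanged. A *random exchange* is a uniform pair $(i,j)\in I_1^m\times I_{m+1}^n$, independent of $\mathbf Z$. We write $\mathbf E_i$ for expectation conditioned on $Z_1,\dots,Z_i$, and set

$$a_i\triangleq\frac{u}{n-i+1},\qquad K_1\triangleq\sum_{i=1}^m a_i,\qquad K_2\triangleq\sum_{i=1}^m a_i^2 .$$

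Note that $u/n\le a_i\le1$ for $i\in I_1^m$. We use Azuma's inequality in its exponential moment form.

**Lemma 1 (Azuma, [2]).** *For $i\in I_1^m$, let $\xi_i$ be a function of $Z_1,\dots,Z_i$ with $\mathbf E_{i-1}\xi_i=0$ and $|\xi_i|\le c_i$. Then $\mathbf E\exp(\lambda\sum_i\xi_i)\le\exp(\lambda^2\sum_ic_i^2/2)$ for all $\lambda>0$.*

**Proof:** Bounding $e^{\lambda s}$ by its chord over $[-c_i,c_i]$ gives $\mathbf E_{i-1}e^{\lambda\xi_i}\le\cosh(\lambda c_i)\le e^{\lambda^2c_i^2/2}$. Apply this for $i=m,\dots,1$. $\square$

## 4 Weak Stability Bound

We begin with a concentration inequality. It depends only on the average amount by which the effect of an exchange exceeds a level $c$.

**Lemma 2.** *Let $f=f(\mathbf Z)$ be $(m,u)$-symmetric with values in $[-1,1]$. Let $c\ge0$, and suppose that $\mathbf E\,(|f(\mathbf Z)-f(\mathbf Z^{ij})|-c)_+\le\eta$ for a random exchange $(i,j)$. Let $p\in(0,1)$ and $L\triangleq\ln(1/p)$. Then, with probability at least $1-p$,*

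$$f-\mathbf Ef\;\le\; t\triangleq\min\Big\{c\sqrt{2K_2L}+\frac{K_1\eta}{p},\;2L\Big\}\;\le\;\sqrt{2L\Big(c^2K_2+\frac{2K_1\eta}{p}\Big)} . \tag{1}$$

**Proof:** Put $\nabla_{ij}\triangleq f(\mathbf Z)-f(\mathbf Z^{ij})$. Given $Z_1,\dots,Z_i$, and for $j\ge i$, the permutation $\mathbf Z^{ij}$ is uniform among those that begin with $Z_1,\dots,Z_{i-1}$ and have the value $Z_i$ in position $j$. Averaging over this position gives $\mathbf E_{i-1}f=\frac1{n-i+1}\sum_{j=i}^n\mathbf E_if(\mathbf Z^{ij})$. By symmetry, $\nabla_{ij}=0$ for $i\le j\le m$, and $\mathbf E_mf=f$. Summing $\mathbf E_if-\mathbf E_{i-1}f$ over $i\in I_1^m$ therefore yields

$$f-\mathbf Ef=\sum_{i=1}^m\frac1{n-i+1}\sum_{j=m+1}^n\mathbf E_i\nabla_{ij} . \tag{2}$$

Let $\phi(s)\triangleq\max\{-c,\min\{s,c\}\}$, and let $M$ be the right hand side of (2) with $\phi(\nabla_{ij})$ in place of $\nabla_{ij}$. The bijection $\mathbf Z\mapsto\mathbf Z^{ij}$ fixes $Z_1,\dots,Z_{i-1}$ and reverses the sign of $\nabla_{ij}$. Since $\phi$ is odd, $\mathbf E_{i-1}\phi(\nabla_{ij})=0$, so Lemma 1 applies to $M$ with $c_i=ca_i$. Moreover, $|s-\phi(s)|=(|s|-c)_+$, and by symmetry all the $\nabla_{ij}$ in (2) have the same distribution. Hence, for all $\lambda>0$,

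$$\mathbf Ee^{\lambda M}\le e^{\lambda^2c^2K_2/2},\qquad\mathbf E\,|f-\mathbf Ef-M|\le K_1\eta . \tag{3}$$

Suppose that the event $B\triangleq\{f-\mathbf Ef>t\}$ has probability greater than $p$. Then $g\triangleq\mathbf E\{f\mid B\}-\mathbf Ef>t$. By Jensen's inequality and (3),

$$\lambda\,\mathbf E\{M\mid B\}\le\ln\mathbf E\{e^{\lambda M}\mid B\}\le\ln\frac{\mathbf Ee^{\lambda M}}{p}\le L+\frac{\lambda^2c^2K_2}2 .$$

Optimizing over $\lambda$ gives $\mathbf E\{M\mid B\}\le c\sqrt{2K_2L}$. By the second part of (3), $g\le c\sqrt{2K_2L}+K_1\eta/p$. Also, since $|f|\le1$,

$$g=\mathbf E\big\{(\mathbf E\{f\mid B\}-f)\,\mathbf 1_{B^c}\big\}\le2(1-p)\le2L .$$

Thus $g\le t$, a contradiction. The second inequality in (1) follows from

$$t^2\le t\,c\sqrt{2K_2L}+\frac{2LK_1\eta}p\le\frac{t^2}2+c^2K_2L+\frac{2LK_1\eta}p .\qquad\square$$

We now recall the stability notion of [6]. Abbreviate $\Delta^{ij}(k)\triangleq|\mathcal A_{\mathbf Z}(x_k)-\mathcal A_{\mathbf Z^{ij}}(x_k)|$.

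**Definition 1 (Weak Transductive Stability, [6]).** *Let $0\le\beta_1,\beta_2\le\beta$.*<sup>1</sup> *The algorithm $\mathcal A$ has weak transductive stability $(\beta,\beta_1,\beta_2,\delta_1^a,\delta_1^b,\delta_2)$ if the following hold for $\mathbf Z$ and a random exchange $(i,j)$.*

- *(a) Always, $\Delta^{ij}(k)\le\beta$ for all $k\in I_1^n$.*
- *(b) With probability at least $1-\delta_1^b$, at most $\delta_1^an$ indices $k\in I_1^n$ have $\Delta^{ij}(k)>\beta_1$.*
- *(c) With probability at least $1-\delta_2$, $\Delta^{ij}(Z_i)\le\beta_2$.*

Apart from its last sentence, which strengthens it, the next statement is Theorem 2 of [6]. The constants in (4) are those of [6, (29)–(30)], with terms collected.

**Theorem 1.** *Let $\mathcal A$ satisfy Definition 1, with $u\ge m$ and $\delta_1^a<m/n$. Fix $\gamma>0$ and $\delta,\theta_1,\dots,\theta_m\in(0,1)$. With $\kappa\triangleq\frac1m+\frac1u$, put*

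$$\tilde\beta_1\triangleq\kappa+(2-\kappa)\frac{\beta_1}\gamma+\frac{\delta_1^an(\beta-\beta_1)}{m\gamma},\qquad\tilde\beta\triangleq\kappa+(2-\kappa)\frac\beta\gamma . \tag{4}$$

*Assume that $\Psi\triangleq\sum_{i=1}^m\delta_1^b/\theta_i<1$, and put $b_i\triangleq a_i\big((1-\theta_i)\tilde\beta_1+\theta_i\tilde\beta\big)/(1-\Psi)$. Then, with probability at least $(1-\delta)(1-\Psi)$,*

$$R_u(\mathcal A)\le\hat R_m^\gamma(\mathcal A)+\frac{(1-\delta_2)\beta_2+\delta_2\beta}\gamma+\sqrt{2\sum_{i=1}^mb_i^2\ln\frac1\delta} . \tag{5}$$

*In fact, (5) holds with probability at least $1-\max\{\delta,\Psi\}$, even if the denominator $1-\Psi$ is dropped from $b_i$.*

**Proof:** We apply Lemma 2 to the $(m,u)$-symmetric function

$$f(\mathbf Z)\triangleq R_u^\gamma(\mathcal A)-\hat R_m^\gamma(\mathcal A)=\frac1u\sum_{r>m}\ell_\gamma(\mathbf Z,Z_r)-\frac1m\sum_{r\le m}\ell_\gamma(\mathbf Z,Z_r)\in[-1,1] .$$

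Let $(i,j)$ be a random exchange. The permutation $\mathbf Z^{ij}$ is uniform given $(i,j)$, and its $j$th entry is $Z_i$. Hence, by (a) and (c),

$$\begin{aligned}\mathbf Ef&=\mathbf E\{\ell_\gamma(\mathbf Z,Z_j)-\ell_\gamma(\mathbf Z,Z_i)\}\\&=\mathbf E\{\ell_\gamma(\mathbf Z^{ij},Z_i)-\ell_\gamma(\mathbf Z,Z_i)\}\le\frac{(1-\delta_2)\beta_2+\delta_2\beta}\gamma .\end{aligned} \tag{6}$$

Next, compare $f(\mathbf Z)$ and $f(\mathbf Z^{ij})$ position by position. Positions $i$ and $j$ together contribute at most $\kappa$. Every other position $r$ keeps its point, whose loss changes by at most $\Delta^{ij}(Z_r)/\gamma$. The weights of these other positions sum to $2-\kappa$, and each is at most $1/m$. So $|f(\mathbf Z)-f(\mathbf Z^{ij})|$ is always at most $\tilde\beta$, and it is at most $\tilde\beta_1$ on the event in (b). Lemma 2 therefore applies with

$$c\triangleq\min\{\tilde\beta_1,\tilde\beta\},\qquad\eta\triangleq\delta_1^bD,\qquad p\triangleq\max\{\delta,\Psi\},\qquad\text{where } D\triangleq\tilde\beta-c .$$

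It remains to compare the slack terms. By the Cauchy–Schwarz inequality,

$$\delta_1^bK_1^2\le\Big(\sum_i\frac{\delta_1^b}{\theta_i}\Big)\sum_ia_i^2\theta_i\le p\sum_ia_i^2\theta_i . \tag{7}$$

Since $c\ge\kappa$ and $K_1\ge mu/n=1/\kappa$, we have $cK_1\ge1$. Also $b_i\ge a_i(c+\theta_iD)$, with or without the denominator $1-\Psi$. Consequently,

$$\sum_ib_i^2\ge c^2K_2+2cD\sum_ia_i^2\theta_i\ge c^2K_2+\frac{2cK_1^2\eta}p\ge c^2K_2+\frac{2K_1\eta}p .$$

As $\ln(1/p)\le\ln(1/\delta)$ and $R_u(\mathcal A)\le R_u^\gamma(\mathcal A)$, inequalities (1) and (6) give (5) with probability at least $1-p\ge(1-\delta)(1-\Psi)$. $\square$

The parameters $\theta_i$ can be dispensed with. By the first bound in (1), for any $p\in(0,1)$, inequality (5) holds with probability at least $1-p$ when its last term is replaced by

$$\tilde\beta_1\sqrt{2m\ln(1/p)}+m\tilde\beta\delta_1^b/p .$$

Suppose that $\gamma$ and $p$ are fixed, $\beta\le2$, $\delta_1^a=O(1/n)$, and $\beta_1,\beta_2,\delta_2=O(1/m)$. The slack is then $O(1/\sqrt m)$ already for $\delta_1^b=O(m^{-3/2})$, whereas [6] takes $\delta_1^b=O(m^{-2})$.

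<sup>1</sup> This ordering is implicit in [6]. For $m\ge2$ it costs nothing: lowering a larger $\beta_1$ or $\beta_2$ to $\beta$ preserves (b) and (c) and does not increase the bound (5), because $\delta_1^an/m<1\le2-\kappa$. For $m=1$ the convention is needed, since an inflated $\beta_1$ could make $b_1$ vanish.

## 5 Concluding Remarks

With clipping, the weak stability bound takes only a few lines more than the uniform one. We close by explaining why the proof uses $|f|\le1$ and $c\ge\kappa$, which play no role in the concentration inequality of [6]. Nothing above depends on these remarks.

Lemma 4 of [6] concerns any $(m,u)$-symmetric $f$ for which $|\nabla_{ij}|\le c+D$ always, and $|\nabla_{ij}|\le c$ with probability at least $1-\delta_1^b$. It asserts that, with probability at least $(1-\delta)(1-\Psi)$,

$$f-\mathbf Ef\le\frac1{1-\Psi}\sqrt{2\sum_ia_i^2(c+\theta_iD)^2\ln\frac1\delta} . \tag{8}$$

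Its proof identifies the mean of $f$ over the retained permutations with $\mathbf Ef$, and the assertion can fail for $\delta$ near $1$. For example, take $m=u=20$ and $N=\binom{40}{20}>10^{11}$. Let $f=-1$ on one split and $f=0$ on all others, so that $c=0$, $D=1$ and $\delta_1^b=2/N$. Choose $\theta_i=80/N$ and $\ln(1/\delta)=10^{-7}$. Then $\Psi=1/2$ and the right hand side of (8) is at most $0.32/N$. Since $\mathbf Ef=-1/N$, inequality (8) holds only with probability $1/N$, although $(1-\delta)(1-\Psi)>10^{-8}$.

For $\delta\le e^{-1/2}$ our argument does recover (8), for all $c,D\ge0$ and without assuming $|f|\le1$. Indeed, that assumption was not used for the bound $c\sqrt{2K_2L}+K_1\eta/p$ in Lemma 2. With $p=\max\{\delta,\Psi\}$ and $\eta=\delta_1^bD$, the Cauchy–Schwarz inequality, (7) and $K_1\ge\sqrt{K_2}$ give

$$\sqrt{\sum_ia_i^2(c+\theta_iD)^2}\ge\frac{\sum_ia_i^2(c+\theta_iD)}{\sqrt{K_2}}\ge c\sqrt{K_2}+\frac{K_1\eta}p ,$$

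and it remains to multiply by $\sqrt{2\ln(1/\delta)}\ge\max\{1,\sqrt{2L}\}$. The error bound itself needs no such restriction: Theorem 1 holds for every $\delta\in(0,1)$.
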